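# Hybrid projection with Cesàro means of arbitrary nonexpansive mappings: convergence to a solution in the plane and failure in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hybrid (shrinking) projection method with Cesàro means for a split equilibrium problem, a general system of variational inequalities and a fixed point problem. The means are taken over an arbitrary sequence of nonexpansive mappings, so each mapping has weight of order $1/n$ at step $n$. Assuming a common solution and the usual parameter conditions, we prove that the method converges to the nearest common solution for all data if and only if the underlying Hilbert space has dimension at most two. The planar result rests on an $o(\log N)$ bound for the total depth of the first $N$ cuts. In dimension three the method can converge to a non-solution even when the sequence contains only two distinct mappings, both firmly nonexpansive.

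*MSC:* 47H09, 47J25, 49J40

*Keywords:* Shrinking projection method; Cesàro means; Split equilibrium problem; General system of variational inequalities; Common fixed point

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$. We write $P_C$ for the metric projection onto $C$ and $Fix(T)$ for the set of fixed points of $T$. A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $2T-I$ is nonexpansive. A mapping $B$ is *$\eta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y$ in its domain.

**Problem 1** (*Split equilibrium problem* [2]). Given bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$ and a bounded linear operator $A:H_1\to H_2$, find $x\in C$ with $Ax\in Q$ such that $F_1(x,\cdot)\ge0$ on $C$ and $F_2(Ax,\cdot)\ge 0$ on $Q$. The solution set is denoted by $\Gamma$.

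**Problem 2** (*General system of variational inequalities* [3,1]). In fixed point form, given $B_1,\dots,B_J:C\to H_1$, find a fixed point of
$$G=P_C(I-\lambda_JB_J)\cdots P_C(I-\lambda_1B_1).$$

Let $S_1,S_2,\ldots:C\to C$ be nonexpansive and let $S_0=I$. To find a point of
$$\mathcal F=\Gamma\cap Fix(G)\cap\bigcap_{i\ge1}Fix(S_i),$$
Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam [1] proposed the following scheme. Take $x_0\in H_1$, $C_1=C$, $x_1=P_Cx_0$ and
$$
\begin{cases}
u_n=T^{F_1}_{r_n}\big(x_n+\gamma A^*(T^{F_2}_{r_n}-I)Ax_n\big),\qquad y_n=Gu_n,\\[1mm]
z_n=\alpha_ny_n+(1-\alpha_n)\dfrac1{n+1}\displaystyle\sum_{i=0}^nS_iy_n,\\[1mm]
C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0 .
\end{cases}\tag{1.1}
$$
Here $T_r^F$ is the resolvent of Lemma 2.1. We start the sum at $i=0$, as the proof in [1] does, so that the weights add up to one. When $C=H_1$, $Q=H_2$, and $F_1$, $F_2$ and all $B_i$ vanish, we have $y_n=x_n$. We call this the *reduced scheme*.

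The convergence theorem of [1] is stated for a sequence of mappings, and its example uses $S_ix=x/i$. Its proof, however, invokes Bruck's lemma [4], which concerns the iterates $S_i=S^i$ of one mapping. The classical results of Baillon [5] and of Shimizu and Takahashi [6] also concern means of iterates, as does the recent counterexample of Bauschke and Tung [7]. This leaves the following question.

**Question.** Does (1.1) converge to $P_{\mathcal F}x_0$ when the mappings $S_i$ are unrelated?

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [8]. The closest general theorem that we know is Chancelier's extension of their result, based on the notion of coherence of Bauschke and Combettes [9].

**Theorem 1.1** ([10, Theorem 6]). *Let $T_n:C\to C$ be nonexpansive with $F=\bigcap_nFix(T_n)\neq\emptyset$. Suppose that every bounded sequence $\{w_n\}\subset C$ with $\sum\|w_{n+1}-w_n\|^2<\infty$ and $\sum\|w_n-T_nw_n\|^2<\infty$ has all its weak cluster points in $F$. Then, for $x_0\in C$, the shrinking projection method with $z_n=T_nx_n$ converges strongly to $P_Fx_0$.*

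Cesàro means can violate this hypothesis even on the real line (Example 5.1), because the weights $1/(n+1)$ are square summable. Other schemes for infinite families avoid the difficulty by keeping the relevant weights away from zero or by returning to each constraint infinitely often; see [11–13]. On the other hand, $\sum1/(n+1)=\infty$, and divergent weights suffice for simultaneous methods without a hybrid step in finite dimensions, as in Aharoni and Censor [14].

In this paper we show that the answer depends on the dimension. It is affirmative when $\dim H_1\le2$ (Theorem 3.1). It is negative whenever $\dim H_1\ge3$, for every admissible sequence $\{\alpha_n\}$ (Theorem 3.2). In particular, [1, Theorem 3.1] does not hold for arbitrary sequences of mappings. Section 4 records what remains true in every dimension.

Two ideas are borrowed. The planar estimate localizes the mean width argument of Manselli and Pucci [15]. The counterexample wastes cuts on many disjoint caps of a disc, in the spirit of the lower bound for Kelley's method in [16, Section 3.3.2].

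## 2. Preliminaries

We use the following assumptions.

- **(A1)** Each of $F_1,F_2$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.
- **(A2)** Each $B_i$ is $\eta_i$-inverse-strongly monotone and $0<\lambda_i<2\eta_i$.
- **(A3)** $\gamma>0$, $\gamma\|A\|^2<1$, $\inf_nr_n>0$, and $0\le\alpha_n\le a<1$.
- **(A4)** The mappings $S_i:C\to C$ are nonexpansive and $\mathcal F\ne\emptyset$.

**Lemma 2.1.** *Let $F$ be a bifunction on $C\times C$ as in (A1). For $r>0$ and $x\in H_1$ there is a unique point $u=T_r^Fx\in C$ such that*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T^F_r$ is firmly nonexpansive, and $Fix(T_r^F)=\{u\in C:F(u,\cdot)\ge0\}$. Moreover, $\|x-T_s^Fx\|\le\|x-T^F_rx\|$ for $0<s\le r$.*

**Proof.** All but the last assertion are in [17]. Put $v=x-T_r^Fx$ and $w=x-T^F_sx$. Adding the two defining inequalities and using monotonicity gives $\langle w-v,\,v/r-w/s\rangle\ge0$. Hence $(\|w\|-\|v\|)(\|w\|/s-\|v\|/r)\le0$, which is impossible if $\|w\|>\|v\|$. □

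**Lemma 2.2.** *Under (A1)–(A3) there is $c_0>0$ with the following property. If $p\in\Gamma\cap Fix(G)$, $x\in H_1$, $r>0$ and*
$$w=(T_r^{F_2}-I)Ax,\qquad v=x+\gamma A^*w,\qquad u=T_r^{F_1}v,\qquad y=Gu,$$
*then*
$$\|y-p\|^2\le\|x-p\|^2-c_0\big(\|w\|^2+\|u-v\|^2+\|y-u\|^2\big).$$

**Proof.** Firm nonexpansiveness gives $\langle Ax-Ap,w\rangle\le-\|w\|^2$, so $\|v-p\|^2\le\|x-p\|^2-\gamma\|w\|^2$. It also gives $\|u-p\|^2\le\|v-p\|^2-\|u-v\|^2$. Finally, $G$ is a composition of averaged mappings and hence is averaged [18, Chapter 4]. Thus $\|y-p\|^2\le\|u-p\|^2-c\|y-u\|^2$ for a fixed $c>0$. □

**Lemma 2.3.** *Suppose that a family of pairs $(x_j,b_j)\in\mathbb R^3\times\mathbb R^3$ satisfies*
$$\langle x_j-x_i,\,b_i-b_j\rangle\ge\|b_i-b_j\|^2\quad\text{for all }i,j.\tag{2.1}$$
*Then there is a firmly nonexpansive $R:\mathbb R^3\to\mathbb R^3$ with $Rx_j=x_j+b_j$ for all $j$.*

**Proof.** By (2.1), the map $x_j\mapsto x_j+2b_j$ is nonexpansive. Kirszbraun's theorem [19] extends it to a nonexpansive $T:\mathbb R^3\to\mathbb R^3$. Take $R=(I+T)/2$. □

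The next lemma is the key to the planar case.

**Lemma 2.4.** *Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex subsets of $\mathbb R^2$ with a common point. Let $x_0\in\mathbb R^2$, $x_n=P_{C_n}x_0$ and $\delta_n=\operatorname{dist}(x_n,C_{n+1})$. Then*
$$\sum_{n=1}^N\delta_n=o(\log N).$$

**Proof.** Translate so that $x_0=0$. The numbers $\omega_n=\|x_n\|^2$ are nondecreasing and bounded. If all of them vanish, so do all $\delta_n$. Otherwise we rescale so that $\omega_n\to1$. Fix $n_0$ with $\omega_{n_0}\ge1/4$, and put $\tau=1-\omega_{n_0}$ and $\nu_n=x_n/\|x_n\|$ for $n\ge n_0$.

For $m\ge n\ge n_0$ we have $\langle x_m-x_n,x_n\rangle\ge0$ and $\omega_m-\omega_n=\|x_m-x_n\|^2+2\langle x_m-x_n,x_n\rangle$. Therefore
$$\|x_m-x_n\|^2\le\omega_m-\omega_n,\qquad 0\le\langle x_m-x_n,\nu_n\rangle\le\omega_m-\omega_n.\tag{2.2}$$

Only indices $n\ge n_0$ with $\delta_n>0$ need to be considered. For these, the unit vector $w_n=(P_{C_{n+1}}x_n-x_n)/\delta_n$ satisfies
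$$\langle x_m-x_n,w_n\rangle\ge\delta_n\qquad(m>n).\tag{2.3}$$
Let $\phi_n$ be the angle between $w_n$ and $\nu_n$. By (2.2) and (2.3), $\phi_n<\pi$ and
$$\delta_n\le\langle x_{n+1}-x_n,\nu_n\rangle+\phi_n\|x_{n+1}-x_n\|\le2(\omega_{n+1}-\omega_n)+\phi_n^2.\tag{2.4}$$

We claim that, for every $\phi\in(0,\pi]$,
$$\sum_{n\ge n_0:\ \phi/2<\phi_n\le\phi}\delta_n\le323(\tau+\phi^2).\tag{2.5}$$
It suffices to bound the sum over a finite set of such indices. Partition $[\omega_{n_0},1]$ into at most $\tau/\phi^2+1$ intervals of length at most $\phi^2$. Let $n_1<\dots<n_d$ be the indices in our set for which $\omega_n$ lies in one given interval. By (2.2), the corresponding points are within distance $\phi$ of each other.

Projection onto the disc of radius $1/2$ is nonexpansive, so $\|\nu_{n_j}-\nu_{n_1}\|\le2\phi$, and the angle between these vectors is at most $\pi\phi$. Let $\Theta$ be the set of unit vectors at angle at most $5\phi$ from $\nu_{n_1}$. It has length at most $10\phi$ and contains the shorter arc from $\nu_{n_j}$ to $w_{n_j}$ for each $j$. Define
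$$g_l(e)=\min_{l\le j\le d}\langle x_{n_j},e\rangle\qquad(e\in\Theta).$$
Then $g_1\le\dots\le g_d$. Since $\|e-\nu_{n_j}\|\le7\phi$ on $\Theta$, (2.2) gives
$$g_d(e)-g_1(e)=\max_j\langle x_{n_d}-x_{n_j},e\rangle\le8\phi^2.\tag{2.6}$$

Let $l<d$ and $n=n_l$. The point at angle $\theta$ along the arc from $\nu_n$ to $w_n$ is
$$e=\frac{\sin\theta}{\sin\phi_n}\,w_n+\frac{\sin(\phi_n-\theta)}{\sin\phi_n}\,\nu_n .$$
By (2.2), (2.3) and concavity of the sine, $\langle x_m-x_n,e\rangle\ge\delta_n\theta/\phi_n$ for all $m>n$. Hence
$$\int_\Theta(g_{l+1}-g_l)\ge\frac{\delta_n\phi_n}2\ge\frac{\delta_n\phi}4 .$$
Summing over $l$ and using (2.6), we obtain $\sum_{l<d}\delta_{n_l}\le320\phi^2$. We bound $\delta_{n_d}$ by (2.4). The total over all intervals is at most $321\phi^2(\tau/\phi^2+1)+2\tau$, which proves (2.5).

By (2.4), the indices $n_0\le n\le N$ with $\phi_n\le1/N$ contribute at most $2\tau+1$. The others are covered by (2.5) with $\phi=\pi2^{-j}$ and $0\le j\le\log_2(\pi N)$. Consequently
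$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\delta_n\le\frac{323\,\tau}{\log2}.$$
Since $\tau\to0$ as $n_0\to\infty$, the lemma follows. □

## 3. Main results

**Theorem 3.1.** *Assume (A1)–(A4) and $\dim H_1\le2$; the space $H_2$ is arbitrary. Then the sequence generated by (1.1) converges to $P_{\mathcal F}x_0$, and*
$$\sum_{n=1}^N\|x_n-z_n\|=o(\log N).$$

**Proof.** Steps 1–3 do not use the dimension. Write $z_n=\sum_{i=0}^n\mu_{n,i}S_iy_n$, where $\sum_i\mu_{n,i}=1$ and $\mu_{n,i}\ge(1-a)/(n+1)$. Put
$$V_n=\sum_{i=0}^n\mu_{n,i}\|S_iy_n-z_n\|^2.$$
For $p\in\mathcal F$, the variance identity and Lemma 2.2 give
$$\|z_n-p\|^2+V_n=\sum_{i=0}^n\mu_{n,i}\|S_iy_n-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2.\tag{3.1}$$

**Step 1.** *The sequence converges strongly to a point $x^*$, and $x^*=P_{\mathcal F}x_0$ provided that $x^*\in\mathcal F$.*

The set $\mathcal F$ and the sets $C_n$ are closed and convex, and $\mathcal F\subseteq C_n$ by (3.1) and induction. Thus $x_n$ is well defined and $\|x_n-x_0\|\le\operatorname{dist}(x_0,\mathcal F)$. For $m\ge n$,
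$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2 .$$
It follows that $\sum\|x_{n+1}-x_n\|^2<\infty$ and that $x_n\to x^*$ with $\|x^*-x_0\|\le\operatorname{dist}(x_0,\mathcal F)$. This proves the assertion. Every $z\in C_{n+1}$ satisfies $\|x_n-z_n\|\le2\|x_n-z\|$, so we also have
$$\|x_n-z_n\|\le2\operatorname{dist}(x_n,C_{n+1})\le2\|x_n-x_{n+1}\|\to0.\tag{3.2}$$

**Step 2.** *We have $y_n\to x^*$ and $x^*\in\Gamma\cap Fix(G)$.*

By (3.1) and (3.2), $\|x_n-p\|^2-\|y_n-p\|^2\to0$. Let $v_n=x_n+\gamma A^*(T^{F_2}_{r_n}-I)Ax_n$. Lemma 2.2 yields
$$(T_{r_n}^{F_2}-I)Ax_n\to0,\qquad T_{r_n}^{F_1}v_n-v_n\to0,\qquad Gu_n-u_n\to0 .$$
Hence $v_n$, $u_n$ and $y_n$ tend to $x^*$. By Lemma 2.1, the first two limits remain valid with $r_n$ replaced by $r=\inf_nr_n$. Continuity now gives $T_r^{F_2}Ax^*=Ax^*$, $T_r^{F_1}x^*=x^*$ and $Gx^*=x^*$.

**Step 3.** *If $S_jx^*\ne x^*$, then there is $c>0$ such that $\|x_n-z_n\|\ge c\,\mu_{n,j}$ for all large $n$.*

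For $n\ge j$, (3.1) gives
$$\mu_{n,j}\|S_jy_n-z_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2\le2\|x_n-p\|\,\|x_n-z_n\|,$$
and $\|S_jy_n-z_n\|\to\|S_jx^*-x^*\|>0$.

**Step 4.** *Conclusion.*

Regard $H_1$ as a subspace of $\mathbb R^2$. Lemma 2.4 and (3.2) give $\sum_{n\le N}\|x_n-z_n\|=o(\log N)$. If $S_jx^*\neq x^*$ for some $j$, Step 3 would bound this sum below by a positive multiple of $\log N$ for large $N$. Hence $x^*\in\mathcal F$, and Step 1 completes the proof. □

**Theorem 3.2.** *Let $\dim H_1\ge3$, and let $\{\alpha_n\}$ be any sequence with $0\le\alpha_n\le a<1$. There are firmly nonexpansive mappings $S,R:H_1\to H_1$ with a common fixed point such that, for*
$$S_1=S,\qquad S_2=S_3=\cdots=R,\qquad x_0=0,$$
*the reduced scheme (1.1) converges to a point $x^*$ with $\|Sx^*-x^*\|=1$.*

We first construct the trajectory and then interpolate $R$. The mapping $S$ pushes upward with weight of order $1/n$, so the iterates would reach $Fix(S)$ if all cuts were horizontal. We arrange that most cuts are slightly tilted and only remove a cap at the rim of a small disc. Caps in different directions do not interfere, and a cap becomes available again after a small gain in height. The total gain in height is then finite.

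**Proof.** It suffices to treat $\mathbb R^3$, since both mappings can be extended by the identity on an orthogonal complement. Write $x=(h,q)\in\mathbb R\times\mathbb R^2$. We call $h$ the *height* and $\{q=0\}$ the *axis*. Put
$$e=(1,0),\qquad\epsilon_n=\frac{1-\alpha_n}{2(n+1)}.$$
In the reduced scheme, $z_n=x_n+2\epsilon_nW_n$ and $C_{n+1}=C_n\cap Z_n$, where
$$W_n=(Sx_n-x_n)+(n-1)(Rx_n-x_n),\tag{3.3}$$
$$Z_n=\{z:\langle z-x_n,W_n\rangle\ge\epsilon_n\|W_n\|^2\}.\tag{3.4}$$
We shall define $x_n=(h_n,q_n)$ and $W_n$ directly, define $Z_n$ by (3.4), and establish (3.3) at the end. *Step $n$* means the passage from $x_n$ to $x_{n+1}$.

Below, $c$ and $K$ are positive constants that depend only on $a$ and may change from line to line. The integer $k_0$ is large in terms of $a$, and $N_0=2^{k_0}$. For $k\ge k_0$ put
$$N=2^k,\qquad\sigma=\frac1k,\qquad\rho=\rho_k=\frac{k^{12}}N .$$
*Level $k$* consists of the steps $N\le n<2N$. We repeatedly use
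$$\frac cN\le\epsilon_n\le\frac1{2N}\quad(N\le n<3N),\qquad k^2N\rho^2\to0\quad(k\to\infty).$$

**Step 1.** *Construction of the trajectory.*

Let $x_1=0$. For $1\le n<N_0$ let
$$W_n=\Big(1+\frac{n-1}{N_0-1}\Big)e,\qquad x_{n+1}=x_n+\epsilon_nW_n .$$
Then $x_{N_0}$ is on the axis, and $h_{N_0}\ge1$ because $k_0$ is large. For $n\ge N_0$ we take $W_n=(2,f_n)$ with $f_n\in\mathbb R^2$, and we use two kinds of steps.

A *rise* starts at a point $x_n=(h_n,0)$ with $h_n\ge1$. It has a *tilt* $\kappa\in[0,2\rho/h_n]$ and a unit direction $\nu\in\mathbb R^2$, and is given by
$$f_n=2\kappa\nu,\qquad h_{n+1}=\frac{h_n}{1+\kappa^2}+2\epsilon_n,\qquad x_{n+1}=h_{n+1}(1,\kappa\nu).$$
The rise is *flat* if $\kappa=0$ and *tilted* otherwise. Direct substitution shows that $x_{n+1}\in\partial Z_n$. Since $h_n\kappa^2\le4\rho^2\le\epsilon_n$,
$$\epsilon_n\le h_{n+1}-h_n\le2\epsilon_n,\qquad|f_n|\le4\rho.\tag{3.5}$$

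A *slide* starts at a point $x_n=(h_n,t_n\nu)$ and uses the $\kappa$ and $\nu$ of the preceding rise. It has a parameter $s_n>0$ and is given by
$$f_n=-s_n\nu,\qquad\ell_n=\frac{\epsilon_n(4+s_n^2)}{s_n+2\kappa},\qquad x_{n+1}=x_n+\ell_n(\kappa,-\nu).$$
Thus $t_{n+1}=t_n-\ell_n$, and again $x_{n+1}\in\partial Z_n$. As $(\kappa,-\nu)\perp(1,\kappa\nu)$, a slide stays in the boundary plane of the preceding rise.

Level $k$ begins with $M_k$ flat rises, where $M_k$ is chosen so that
$$N/k^2\le M_k<N/k^2+k^2+k^4\quad\text{and}\quad(k^2+k^4)\mid N-M_k .$$
The remaining steps form *phases*. Each phase consists of $k^2-1$ flat rises, then one tilted rise, then $k^4$ slides. The $j$th phase of the level has direction
$$\nu=\big(\cos(2\pi j/k^3),\ \sin(2\pi j/k^3)\big).$$

All slides of a phase except the last are *short*. They have $s_n=\sigma$, so $ck/N\le\ell_n\le Kk/N$. The last slide is *long*. Its parameter $s_n$ is the positive root of
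$$(\rho+4s/N)(s+2\kappa)=\epsilon_n(4+s^2),$$
so that $\ell_n=\rho+4s_n/N$. The left side minus the right side is a quadratic in $s$ with negative constant term and positive other coefficients. Hence the positive root is unique and depends continuously on $\kappa$. The equation gives $\rho s_n\le4\epsilon_n$, and then $2\rho(s_n+2\kappa)\ge4\epsilon_n$. Therefore
$$\epsilon_n/\rho\le s_n\le4\epsilon_n/\rho\qquad\text{for a long slide}.\tag{3.6}$$

It remains to choose the tilt. The total length $L(\kappa)=\sum\ell_i$ of the slides of a phase is continuous in $\kappa$, and
$$\rho<L(\kappa)\le\rho+Kk^5/N<2\rho .$$
If the tilted rise is step $n$, it ends at distance $\kappa h_{n+1}$ from the axis. This distance is continuous in $\kappa$, is zero for $\kappa=0$, and is at least $2\rho$ for $\kappa=2\rho/h_n$. We choose $\kappa$ so that $\kappa h_{n+1}=L(\kappa)$. The phase then ends on the axis, and the construction can continue.

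Every slide of level $k$ satisfies
$$\rho<t_n\le\rho+\frac{Kk^5}N,\qquad s_n=\min\Big\{\sigma,\frac N4(t_n-\rho)\Big\}\ge8\rho,\qquad s_n\ell_n\ge2\epsilon_n.\tag{3.7}$$
Indeed, a long slide has $t_n=\rho+4s_n/N$, with $8\rho\le s_n\le\sigma$ by (3.6). A short slide has $t_{n+1}>\rho$, and hence $t_n\ge\rho+ck/N\ge\rho+4\sigma/N$. The last inequality in (3.7) follows from $2\kappa\le s_n$.

We have $q_m\neq0$ only if step $m$ is a slide. Since $\rho_{k+1}/\rho_k\to1/2$, (3.7) gives
$$|q_m|\le2\rho\quad(m\ge N),\qquad|q_m|\le\rho\quad(m\ge2N).\tag{3.8}$$

The heights are increasing. Level $k$ contains at most $3N/k^2$ rises, each adding at most $1/N$ to the height. The slides of one phase add $\kappa L(\kappa)\le4\rho^2$. So level $k$ adds at most $4/k^2$, and
$$x_n\to x^*=(h^*,0),\qquad h^*\le h_{N_0}+1.\tag{3.9}$$

**Step 2.** *For all $m>n$ we have*
$$\langle x_m-x_{n+1},W_n\rangle\ge0.\tag{3.10}$$
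*If $n$ belongs to level $k$, we also have*
$$E:=\langle x_m-x_n,(1,f_n)\rangle\ge\frac{c\,\min\{m-n,N\}}{k^4N}.\tag{3.11}$$

For $n<N_0$ and for flat rises, (3.10) holds because the heights increase. For a tilted rise it is an equality up to and including the end point of the phase. After that point another rise has occurred, so
$$2(h_m-h_{n+1})\ge c/N\ge16\rho^2\ge|\langle q_m-q_{n+1},f_n\rangle| .$$
This proves (3.10) for rises. For every rise, (3.5) and (3.8) give
$$E\ge h_m-h_n-8\rho^2\ge\tfrac12(h_m-h_n)\ge\tfrac12\epsilon_n.\tag{3.12}$$

Now let step $n$ be a slide with direction $\nu$. We claim that
$$s_n\big(\langle q_m,\nu\rangle-t_{n+1}\big)\le\tfrac12(h_m-h_{n+1})\qquad(m>n).\tag{3.13}$$
The left side is nonpositive unless step $m$ is a slide of a later phase, so assume that it is. There are four cases.

(a) Slide $n$ is long. By (3.6) and (3.8), the left side is at most $2\rho s_n\le4/N$. The $k^2$ steps after step $n$ are rises, so $h_m-h_{n+1}\ge ck^2/N$.

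(b) Slide $n$ is short and $m\ge2N$. Then $t_{n+1}>\rho\ge|q_m|$, and the left side is negative.

(c) Slide $n$ is short, and $m<2N$ has a different direction. The left side is again negative, because
$$\langle q_m,\nu\rangle\le\Big(\rho+\frac{Kk^5}N\Big)\cos\frac{2\pi}{k^3}\le\rho-\frac{ck^6}N+\frac{Kk^5}N\le\rho .$$

(d) Slide $n$ is short, and $m<2N$ has the same direction. The left side is at most $\sigma Kk^5/N=Kk^4/N$. Step $m$ lies at least $k^3$ phases later, so at least $k^5$ rises intervene and $h_m-h_{n+1}\ge ck^5/N$.

Thus (3.13) holds. It implies (3.10), and together with (3.7) it gives
$$E=h_m-h_n-s_n\big(\langle q_m,\nu\rangle-t_{n+1}\big)+s_n\ell_n\ge\tfrac12(h_m-h_n)+2\epsilon_n .$$

For both kinds of step we therefore have $E\ge\frac12\max\{h_m-h_n,\epsilon_n\}$. Any $2k^4$ consecutive steps in $[N,3N)$ include a rise. Hence, with $d=\min\{m-n,N\}$,
$$E\ge\frac cN\max\Big\{1,\Big\lfloor\frac d{2k^4}\Big\rfloor\Big\},$$
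and (3.11) follows.

**Step 3.** *We have $x_{n+1}=P_{Z_1\cap\dots\cap Z_n}0$ for every $n$.*

Since $x_{j+1}\in\partial Z_j$, inequality (3.10) shows that $x_{n+1}\in Z_1\cap\dots\cap Z_n$. It suffices to write $x_{n+1}$ as a nonnegative combination of vectors $W_j$ with $j\le n$ and $x_{n+1}\in\partial Z_j$, for then $\langle z-x_{n+1},x_{n+1}\rangle\ge0$ on the intersection.

For $n<N_0$ and for rises, $x_{n+1}$ is a positive multiple of $W_n$. For a slide, let step $j$ be the tilted rise of its phase. Then $x_{n+1}=(h_{n+1},t_{n+1}\nu)\in\partial Z_j\cap\partial Z_n$ and $0\le t_{n+1}\le\kappa h_{n+1}$. So $x_{n+1}$ lies in the cone generated by $W_j=(2,2\kappa\nu)$ and $W_n=(2,-s_n\nu)$.

**Step 4.** *Put $b_n=(1,f_n)/(n-1)$ for $n\ge N_0$. The pairs $(x_n,b_n)$, $n\ge N_0$, satisfy (2.1).*

Let $n$ belong to level $k$, let $m>n$, and let $E$ be as in (3.11). Put
$$\theta=\frac{m-n}{n-1},\qquad D=\langle q_m-q_n,\,f_n-f_m\rangle .$$
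Then $(m-1)(b_n-b_m)=\theta(1,f_n)+(0,f_n-f_m)$. As $|f_n|\le1$, it suffices to prove
$$(m-1)(\theta E+D)\ge4\theta^2+2|f_n-f_m|^2 .$$
We have $\theta/(m-1)\le2\min\{m-n,N\}/N^2$, so (3.11) gives $(m-1)E\ge8\theta$. It remains to show that
$$(m-1)\big(\tfrac12\theta E+D\big)\ge2|f_n-f_m|^2.\tag{3.14}$$

Suppose first that $m-n\ge N/k^2$. Then $\theta\ge1/(2k^2)$, $E\ge c/k^6$ and $|D|\le8\rho$. The left side of (3.14) is at least $N(ck^{-8}-8\rho)\ge8$, while the right side is at most $8$.

Suppose now that $m-n<N/k^2$. Since $M_{k+1}\ge N/k^2$, step $m$ either belongs to level $k$ or is a flat rise. There are three cases.

(a) Both steps are rises. Then $D=0$ and $(m-1)\theta\ge1$. By (3.12), the left side of (3.14) is at least $\epsilon_n/4\ge128\rho^2$. By (3.5), the right side is at most $128\rho^2$.

(b) One step is a slide with data $t,s,\nu$, and the other is a rise with vector $f$. Then $|f|\le4\rho\le s/2$, so
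$$D=\langle t\nu,s\nu+f\rangle\ge\rho s/2,\qquad|f_n-f_m|\le2s .$$
Thus $(m-1)D\ge k^{12}s/2\ge8s^2$, which suffices.

(c) Both steps are slides of level $k$. Let $\varphi(t)=\min\{4\sigma/N,(t-\rho)_+\}$ and $w_i=-4f_i/N$ for $i=n,m$. By (3.7), $w_i=\varphi(t_i)q_i/t_i$. Both $\varphi(t)$ and $\psi(t)=t-\varphi(t)$ are nonnegative and nondecreasing for $t\ge0$. Expanding the inner product and bounding the cosine of the angle between $q_n$ and $q_m$ by $1$, we get
$$\big\langle(q_m-w_m)-(q_n-w_n),\,w_m-w_n\big\rangle\ge\big(\psi(t_m)-\psi(t_n)\big)\big(\varphi(t_m)-\varphi(t_n)\big)\ge0 .$$
This says that $D\ge(4/N)|f_n-f_m|^2$. Since $m-1\ge N$, (3.14) follows.

**Step 5.** *Definition of $R$ and $S$.*

For $n<N_0$ put $f_n=0$ and $b_n=b_{N_0}=e/(N_0-1)$. Condition (2.1) is trivial for two indices not exceeding $N_0$. For $n<N_0<m$ it follows from the case $(N_0,m)$, because $x_{N_0}-x_n$ is a positive multiple of $e$ and $\langle e,b_{N_0}-b_m\rangle\ge0$.

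Let $p=(h_{N_0}+3,0)$. By (3.9) and $\langle q_n,f_n\rangle\le0$,
$$\langle p-x_n,(1,f_n)\rangle\ge2\ge\|(1,f_n)\|^2 .$$
Each $b_n$ equals $(1,f_n)$ times a number in $(0,1]$, so $\langle p-x_n,b_n\rangle\ge\|b_n\|^2$. Hence (2.1) remains true after adding the pair $(p,0)$. Lemma 2.3 provides a firmly nonexpansive $R$ with $Rp=p$ and $Rx_n=x_n+b_n$ for all $n\ge1$.

Define
$$S(h,q)=\big(h+\min\{1,(h_{N_0}+3-h)_+\},\ q\big).$$
Its first coordinate is a nondecreasing $1$-Lipschitz function of $h$, so $S$ is firmly nonexpansive. Moreover $Sp=p$, and $Sx_n=x_n+e$ by (3.9).

By construction, $W_n=e+(n-1)b_n$ for every $n\ge1$, which is (3.3). By Step 3 and induction, $\{x_n\}$ is exactly the sequence generated by the reduced scheme. Its limit satisfies $Sx^*=x^*+e$. □

## 4. Consequences

Theorems 3.1 and 3.2 together answer the question of Section 1.

**Corollary 4.1.** *Fix a real Hilbert space $H_1$ and a sequence $\{\alpha_n\}\subset[0,a]$ with $a<1$. The following statements are equivalent.*

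1. *Scheme (1.1) converges to $P_{\mathcal F}x_0$ for every $x_0$ and all data satisfying (A1)–(A4).*
2. *The reduced scheme converges to a common fixed point whenever $S_1,S_2,\ldots$ are firmly nonexpansive, have a common fixed point, and include at most two distinct mappings.*
3. $\dim H_1\le2$.

The planar argument also applies to other weights.

**Corollary 4.2.** *Assume (A1)–(A4) and $\dim H_1\le 2$. In (1.1), take $z_n=\sum_{i=0}^n\mu_{n,i}S_iy_n$ with nonnegative weights of sum one. If*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=j}^N\mu_{n,j}>0\quad\text{for every }j\ge1,$$
*then $x_n\to P_{\mathcal F}x_0$.*

**Proof.** Steps 1–3 of the proof of Theorem 3.1 hold for arbitrary convex weights. If $S_jx^*\ne x^*$, then Step 3 and (3.2) contradict Lemma 2.4. □

For completeness, we record two ways to retain the conclusion of [1] in every dimension. The first is the case to which Bruck's lemma pertains. The second uses a deeper cut, following the extrapolation idea of Pierra [20] and Combettes [11], and needs no further evaluations of the mappings.

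**Corollary 4.3.** *Assume (A1)–(A4), with $H_1$ arbitrary. Then $x_n\to P_{\mathcal F}x_0$ in each of the following cases.*

1. *$S_i=S^i$ for a single nonexpansive mapping $S$.*
2. *The mappings $S_i$ are arbitrary, and the set $C_{n+1}$ in (1.1) is replaced by*
$$\Big\{z\in C_n:\ \alpha_n\|y_n-z\|^2+\frac{1-\alpha_n}{n+1}\sum_{i=0}^n\|S_iy_n-z\|^2\le\|x_n-z\|^2\Big\}.$$

**Proof.** We use the notation and Steps 1 and 2 of the proof of Theorem 3.1.

(1) Put $w_i=S^iy_n-y_n$. Nonexpansiveness gives $\|w_i-w_1\|\le\|w_{i-1}\|$. Squaring and summing over $1\le i\le n$, we get
$$\|w_n\|^2+n\|w_1\|^2\le2\Big\langle\sum_{i=1}^nw_i,\,w_1\Big\rangle .$$
Hence $\|Sy_n-y_n\|\le\frac4{1-a}\|z_n-y_n\|\to0$, so $Sx^*=x^*$.

(2) The new inequality reads $\|z_n-z\|^2+V_n\le\|x_n-z\|^2$. It is affine in $z$, implies the old inequality, and holds on $\mathcal F$ by (3.1). So Steps 1 and 2 remain valid. Taking $z=x_{n+1}$ gives $\sum V_n\le\sum\|x_{n+1}-x_n\|^2<\infty$. If $S_jx^*\ne x^*$, then $V_n\ge c/n$ for large $n$, a contradiction. □

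## 5. Examples and convergence analysis

**Example 5.1.** In the reduced scheme on $\mathbb R$, take $S_1x=0$ and $S_i=I$ for $i\ge2$. Then $z_n=T_nx_n$, where $T_nx=\big(1-\frac{1-\alpha_n}{n+1}\big)x$. The constant sequence $w_n=1$ satisfies both summability conditions of Theorem 1.1, but the only common fixed point is $0$. Thus Theorem 1.1 does not apply, whereas Theorem 3.1 does.

More generally, if $S_1=S$ and $S_i=R$ for $i\ge2$, the Cesàro means converge pointwise to $R$, so their limit contains no information about $S$. In the plane, the reduced scheme nevertheless finds the nearest point of $Fix(S)\cap Fix(R)$ whenever this set is nonempty.

**Example 5.2.** Take the mappings of Theorem 3.2 in $\mathbb R^3$, omit the projection, and set $x_{n+1}=z_n$. The usual argument for divergent weights (compare [14]) then gives convergence to a common fixed point.

Indeed, (3.1) shows that $\|x_n-p\|$ is nonincreasing for every $p\in\mathcal F$ and that $\sum V_n<\infty$. Hence $\liminf_n(n+1)V_n=0$, and $\sum_{i=0}^n\|S_ix_n-z_n\|^2\to0$ along a subsequence. Since $S_0=I$, any cluster point of that subsequence lies in $\mathcal F$. Monotonicity of the distances then gives convergence of the whole sequence.

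The failure in Theorem 3.2 is therefore caused by the hybrid projection step, which is normally added to strengthen convergence.
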